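\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hF}{\widehat F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Alternating Minimization for Unitary Dictionary Learning\\ Is Not Robust to Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unitary sparsifying transforms are commonly learned by alternating between hard thresholding and a singular value decomposition. The method converges locally to the generative model, and experiments have suggested that it does so from general initializations. We show that no such global guarantee holds, even for noiseless random data, the correct sparsity level, and arbitrarily many training signals. First, for every sparsity ratio between $1/3$ and $1$, we give fixed bounded coefficient distributions for which a random start fails completely: with probability tending to one as the dimension grows, every learned atom stays nearly orthogonal to every true atom at all iterations. Second, for Gaussian coefficients and every fixed sparsity ratio, we construct $e^{\Omega(n\log n)}$ balls of constant radius that the algorithm never leaves, each missing a constant fraction of the $n$ atoms. Smaller traps exist at every sparsity level between an absolute constant and $n/2$.
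\end{abstract}

\section{Introduction}\label{sec1}

Many methods in signal processing and imaging represent signals sparsely in a dictionary or transform that is learned from examples. Unitary models are attractive because the best sparse code for a given model and the best model for given codes both have closed forms \cite{bao13,rb15}. The joint problem is non-convex, so a basic question is whether alternating between these two formulas finds the model that generated the data.

Several works show that such iterations approach critical points \cite{rb15,bao15}. Others prove that alternating methods recover a generative model from a nearby initialization \cite{agarwal,chatterji,rmn,rmn2,liang}. Global results are known for different formulations, including methods that find one atom at a time \cite{sun,christie}. For the $\ell_4$ objective of \cite{zhai}, which treats all atoms together, the population problem has no spurious local maxima \cite{jin}.

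We study the formulation analyzed by Ravishankar, Ma, and Needell \cite{rmn,rmn2}. Given training signals in the columns of $P\in\mathbb{R}^{n\times N}$, it reads
\begin{equation}\label{eq:prob}
\min_{W,Z}\ \|WP-Z\|_F^2\quad\text{s.t.}\quad W^TW=I,\quad \|Z_{(\cdot,k)}\|_0\le s\ \ \forall k .
\end{equation}
Algorithm~\ref{alg} minimizes over $Z$ and $W$ in turn. The operator $H_s$ keeps the $s$ entries of largest magnitude and sets the rest to zero.

\begin{algorithm}
\caption{Alternating minimization for \eqref{eq:prob}}\label{alg}
\KwIn{data $P$, sparsity $s$, initial transform $W^0$}
\For{$t=1,2,\dots$}{
$Z^t_{(\cdot,k)}=H_s(W^{t-1}P_{(\cdot,k)})$ for all $k$\;
compute a full SVD $P(Z^t)^T=U\Sigma V^T$ and set $W^t=VU^T$\;}
\end{algorithm}

The analysis in \cite{rmn,rmn2} gives local linear convergence for random supports and i.i.d.\ centered coefficients, for every $s<n$ and large $N$. The experiments there also succeed from initializations unrelated to the true transform, and a theoretical analysis of this robustness was left open. Similar behavior had been reported for non-unitary transforms \cite{rb15}.

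We show that the robustness fails within this class of data models. Theorem~\ref{thm:random} gives models in which a random initialization, with high probability, never approaches even one atom. Theorem~\ref{thm:traps} concerns the Gaussian model of \cite{rmn} and shows that the algorithm fails on open sets of initializations. Both results concern the unmodified algorithm, hold at all iterations, and persist as $N\to\infty$. We do not determine how likely a random start is to fail in the Gaussian model.

The closest negative results that we know concern other methods. They are the fixed points with duplicated atoms discussed in \cite{pali}, which the unitary constraint excludes, the spurious minima of entropy contrasts in source separation \cite{vrins}, and the failure of Lloyd's algorithm at high noise \cite{lederman}. Hiding structure by matching Gaussian moments is familiar from statistical query lower bounds \cite{dks}. Here we also use the sign of the first unmatched moment, which turns slow progress into a permanent barrier.

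\section{Convergence Analysis}\label{sec2}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|X\|_2$ and $\|X\|_F$ for the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. For $3\le p\le\infty$, the norm $\|\cdot\|_p$ is entrywise. The letter $g$ denotes a standard Gaussian variable and $\varphi$ its density. Positive constants $c,C$ may change from line to line. We set
\[
\theta=s/n,\qquad \Phi(y)=|H_s(y)|^2,\qquad Q^t=W^t(W^*)^T,
\]
where $W^*$ is the true transform. The rows of a transform are its atoms, so $Q^t_{ij}$ is the correlation of learned atom $i$ with true atom $j$. Recovery means that $Q^t$ approaches a signed permutation. Ties in $H_s$ and in the SVD may be resolved arbitrarily.

\subsection{Assumptions}

\begin{enumerate}[label=$(A_{\arabic*})$]
\item \textbf{Generative model:} $W^*P=Z^*$ with $W^*$ orthogonal. The columns $z_1,\dots,z_N$ of $Z^*$ are independent copies of a vector $z$. Its support $S$ is uniform among sets of size $s$, and its nonzero entries are independent copies of $\zeta/\sqrt\theta$, where $\zeta$ is symmetric with unit variance.
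\item \textbf{Bounded coefficients:} $\zeta$ is bounded, has a density, and its moments $m_k=\Ex\zeta^k$ satisfy $m_4<3$ and $m_6>\frac53m_4^2$. We put $\theta_*=m_4/3$.
\item \textbf{Gaussian coefficients:} $\zeta$ is standard Gaussian.
\item \textbf{Uninformed initialization:} $W^0$ is orthogonal, $\|Q^0\|_4^4\le4$, and $\|Q^0\|_\infty\le\delta$.
\end{enumerate}

Assumption $(A_1)$ falls within the model of \cite[Proposition~1]{rmn2}, for which the local contraction factor tends to $\sqrt{(s-1)/(n-1)}$ as $N\to\infty$. Our scaling gives $\Ex zz^T=I$ and has no effect on the iterates $W^t$.

Assumptions $(A_2)$ and $(A_3)$ are alternatives. Random signs with rare larger values satisfy $(A_2)$. For example, take a magnitude equal to $4$ with probability $0.002$ and to $1$ otherwise, add a small uniform jitter, attach a random sign, and normalize. Then $\theta_*\approx0.47$, and the coefficients are bounded away from zero. Every $\theta_*\in(1/3,1)$ is obtained by using a large magnitude $K$ with probability close to $(3\theta_*-1)K^{-4}$, since $m_6$ then grows like $K^2$.

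For each fixed $\delta>0$, Assumption $(A_4)$ holds with probability tending to one if $Q^0$ is Haar distributed. Indeed, each row $q$ is then a normalized Gaussian vector, so $n\|q\|_4^4\to3$ in $L^1$, and a union bound gives $\|Q^0\|_\infty=O(\sqrt{\log n/n})$ with high probability. This covers a random $W^0$ with any $W^*$, and any fixed orthogonal $W^0$ with a random $W^*$.

\subsection{Main Results and Proofs}

Theorem~\ref{thm:random} treats random initializations and Theorem~\ref{thm:traps} treats Gaussian coefficients. Both proofs first estimate values of the objective and then use convexity to control the updates.

\begin{theorem}\label{thm:random}
Assume $(A_1)$ and $(A_2)$, and let $\epsilon>0$. There are $\delta>0$ and $n_0$, depending only on $\epsilon$ and the law of $\zeta$, with the following property. If
\[
n\ge n_0,\qquad \theta_*\le s/n\le\theta_*+\delta,\qquad N\ge n^5,
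\]
then with probability at least $1-e^{-n}$ over the data, every run of Algorithm~\ref{alg} satisfying $(A_4)$ obeys
\[
\sup_{t\ge0}\ \max_{i,j}\ \bigl|\langle W^t_{(i,\cdot)},W^*_{(j,\cdot)}\rangle\bigr|\le\epsilon .
\]
\end{theorem}

We begin with facts used in both proofs. Define
\[
F(X)=\Ex\,\Phi(Xz),\qquad \hF(X)=\frac1N\sum_k\Phi(Xz_k),\qquad M(X)=\frac1N\sum_kH_s(Xz_k)z_k^T .
\]
After minimizing over $Z$, the objective in \eqref{eq:prob} at $W^t$ equals $\|P\|_F^2-N\hF(Q^t)$. Hence $\hF(Q^t)$ is nondecreasing in $t$. The update satisfies $M(Q^t)=HQ^{t+1}$ for a symmetric $H\succeq0$; that is, $Q^{t+1}$ is a polar factor of $M(Q^t)$. Since $\Phi(y)$ is the maximum of $\sum_{i\in T}y_i^2$ over sets $T$ of size $s$,
\begin{equation}\label{eq:subgrad}
2\langle M(X),E\rangle\le \hF(X+E)-\hF(X)\qquad\text{for all }X,E .
\end{equation}

We also use the \emph{Bernoulli model}, in which each index belongs to $S$ independently with probability $\theta$. Conditioning it on $|S|=s$, an event of probability at least $1/(n+1)$, gives the law of $z$. Thus probability bounds transfer from that model at the cost of a factor $n+1$.

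\begin{lemma}\label{lem:unif}
Assume $(A_1)$ and either $(A_2)$ or $(A_3)$. For large $n$ and $N\ge n^5$, with probability at least $1-e^{-n}$,
\[
\sup_{\|X\|_2\le2}|\hF(X)-F(X)|\le Cn^2\sqrt{(\log N)/N}.
\]
\end{lemma}
\begin{proof}
On this set, $0\le\Phi(Xz)\le4|z|^2$ and $|\Phi(Xz)-\Phi(X'z)|\le4|z|^2\|X-X'\|_2$. The variable $|z|^2$ has mean $n$ and sub-exponential norm at most $Cn$. Apply Bernstein's inequality at each point of a $1/N$-net of size at most $(5N)^{n^2}$, and once more to get $N^{-1}\sum_k|z_k|^2\le2n$. Passing from the net to the whole set costs at most $12n/N$.
\end{proof}

The next lemma is a standard perturbation bound (see \cite{li}).

\begin{lemma}\label{lem:polar}
Let $B$ be orthogonal, let $\Lambda\succeq\lambda I$ be symmetric, and let $\|R\|_F<\lambda$. A polar factor $Q$ of $\Lambda B+R$ satisfies $\|Q-B\|_F\le\|R\|_F/(\lambda-\|R\|_F/2)$.
\end{lemma}
\begin{proof}
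Write $\Lambda B+R=HQ$, so that $H\succeq(\lambda-\|R\|_F)I$, and put $E=Q-B$. Orthogonality of $Q$ and $B$ gives
\[
\langle R,E\rangle=\langle HQ,E\rangle-\langle\Lambda B,E\rangle=\tfrac12\tr\bigl(E^T(H+\Lambda)E\bigr)\ge(\lambda-\|R\|_F/2)\|E\|_F^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

To prove Theorem~\ref{thm:random}, it suffices to consider an arbitrary sequence of instances with $n\to\infty$ and $\delta\to0$, whose data satisfy the bound of Lemma~\ref{lem:unif}, and to show that $\sup_t\|Q^t\|_\infty\to0$. Fix such a sequence. Then
\[
\kappa:=3-\frac{m_4}{\theta}\ge0,\qquad \kappa\to0,\qquad
\kappa':=\frac{m_6}{\theta^2}-\frac{15m_4}{\theta}+30\ \to\ \frac{9m_6}{m_4^2}-15>0 .
\]
The numbers $-\kappa$ and $\kappa'$ are the fourth and sixth cumulants of one coordinate of $z$. Define $\tau$ by $\Pb(|g|>\tau)=\theta$. Since $1/3\le\theta\le1-c$, we have $c\le\tau<1$. Put $\alpha=\Ex[g^2\one(|g|>\tau)]\ge c$ and, for a vector or matrix $X$,
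\[
\cE(X)=\kappa\|X\|_4^4+\|X\|_6^6 .
\]
The main estimate says that a small correlation with the true atoms makes the objective \emph{worse}. The effect is of constant order while $F$ is of order $n$, so we need an additive error of $o(1)$.

\begin{lemma}\label{lem:main}
There are constants $\epsilon_0,c,C>0$ and numbers $F_n$ such that the following holds. Write $\Gamma=XX^T-I$ and $\gamma=\|\Gamma\|_F$. Uniformly over $X$ with $\cE(X)\le\epsilon_0$ and $\gamma\le\epsilon_0$,
\[
-C\cE(X)-C\gamma^2-o(1)\ \le\ F(X)-F_n-\alpha\tr\Gamma\ \le\ -c\,\cE(X)+C\gamma^2+o(1).
\]
\end{lemma}

\begin{proof}
For $y\in\mathbb{R}^n$, let $L(r)=\#\{a:|y_a|\le r\}$ and $D(r)=n-s-L(r)$. The identity $\Phi(y)=\int_0^\infty2r\min(s,n-L(r))\,dr$ gives
\begin{equation}\label{eq:split}
\Phi(y)=s\tau^2+\sum_a(y_a^2-\tau^2)_+-G(y),\qquad
G(y)=\int_\tau^\infty2rD(r)_+\,dr+\int_0^\tau2rD(r)_-\,dr .
\end{equation}
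We expand the expected sum in Steps 1 and 2. In Steps 3 and 4 we show that $\Ex\,G(Xz)$, which accounts for the fluctuating threshold of $H_s$, is almost independent of $X$. The rows of $X$ are denoted by $x_a$.

\emph{Step 1: The characteristic function.}
Let $d_j=\one(j\in S)$ and $\chi(v)=\Ex\cos(v\zeta/\sqrt\theta)$. Then
\[
\phi(w):=\Ex e^{i\langle w,z\rangle}=\Ex\prod_j\bigl(1+d_j(\chi(w_j)-1)\bigr).
\]
Because $\zeta$ has a density, $1-|\chi(v)|\ge c\min(v^2,1)$. Maclaurin's inequality therefore gives
\begin{equation}\label{eq:tail}
|\phi(w)|\le\Bigl(\frac1n\sum_j|\chi(w_j)|\Bigr)^s\le\exp\bigl(-c|w|^2\min(1,\|w\|_\infty^{-2})\bigr).
\end{equation}
For small $v$, write $1+\theta(\chi(v)-1)=e^{-v^2/2+h(v)}$. The function $h$ is analytic, with
\begin{equation}\label{eq:h}
h(v)=-\frac{\kappa v^4}{24}-\frac{\kappa'v^6}{720}+O(v^8),\qquad |h''(v)|\le C(\kappa v^2+v^4).
\end{equation}
For small $\|w\|_\infty$, put
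\[
b_j=\frac{\chi(w_j)-1}{1+\theta(\chi(w_j)-1)}=-\frac{w_j^2}{2\theta}+O(w_j^4),\qquad \nu_k=\Ex\prod_{j\le k}(d_j-\theta).
\]
Factoring each term in the product for $\phi$ gives $\phi(w)=e^{-|w|^2/2+\sum h(w_j)}\sum_k\nu_k\sigma_k(b)$, where $\sigma_k$ is the $k$th elementary symmetric polynomial. The identity $\sum_j(d_j-\theta)=0$ implies
\[
(n-k)\nu_{k+1}=-k\bigl((1-2\theta)\nu_k+\theta(1-\theta)\nu_{k-1}\bigr).
\]
Thus $\nu_1=0$, $\nu_2=-\theta(1-\theta)/(n-1)$, and $|\nu_k|\le(2k/n)^{k/2}$. The last bound follows by induction for $k\le n/2$ and is trivial for larger $k$. Also $|\sigma_k(b)|\le(C|w|^2)^k/k!$. Consequently, for small $\|w\|_\infty$ and $|w|^2\le\sqrt n$,
\begin{equation}\label{eq:cf}
\phi(w)=e^{-|w|^2/2+\sum_jh(w_j)}\Bigl[1-\beta|w|^4+O\Bigl((1+|w|)^6\bigl(n^{-1}\|w\|_4^4+n^{-3/2}\bigr)\Bigr)\Bigr],
\end{equation}
where $\beta=(1-\theta)/(8\theta(n-1))$.

\emph{Step 2: The sum in \eqref{eq:split}.}
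Let $x$ be a row of $X$, and put $v=|x|^2$ and $\mu=\|x\|_\infty\le\epsilon_0^{1/6}$. Note that $\cE(x)\le C\mu^2$ and $\mu^8\le\|x\|_8^8\le\mu^2\cE(x)$. Uniformly in $\xi\in\mathbb{R}$,
\begin{equation}\label{eq:1d}
\phi(\xi x)=e^{-v\xi^2/2}\Bigl[1-\beta v^2\xi^4-\frac{\kappa\|x\|_4^4\xi^4}{24}-\frac{\kappa'\|x\|_6^6\xi^6}{720}\Bigr]+O(r_x),
\end{equation}
where $r_x=\mu^2\cE(x)+n^{-1}\|x\|_4^4+n^{-3/2}$. For $|\xi|\le\mu^{-1/4}$ this follows from \eqref{eq:h} and \eqref{eq:cf}, since there $|\xi x|^2\le Cn^{1/4}$ and $|\sum_jh(\xi x_j)|\le C\mu$. For larger $|\xi|$, both the main term and, by \eqref{eq:tail}, the left side are $O(e^{-c\mu^{-1/2}})=O(\mu^8)$.

Now $(y^2-\tau^2)_+=y^2-\tau^2+k(y)$, where $k(y)=(\tau^2-y^2)_+$ has an integrable Fourier transform. Let $A_j(v)=\int k\,\varphi_v^{(j)}$, where $\varphi_v$ is the $N(0,v)$ density. Fourier inversion in \eqref{eq:1d} gives
\[
\Ex(\langle x,z\rangle^2-\tau^2)_+=\Ex(vg^2-\tau^2)_+-\beta v^2A_4(v)-\frac{\kappa A_4(v)}{24}\|x\|_4^4+\frac{\kappa'A_6(v)}{720}\|x\|_6^6+O(r_x).
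\]
Two integrations by parts yield
\[
A_4(1)=4\tau^3\varphi(\tau)>0,\qquad A_6(1)=4\tau^3(\tau^2-5)\varphi(\tau)<0 .
\]
For small $\epsilon_0$, the two cumulant terms and the error $O(\mu^2\cE(x))$ therefore add up to a number between $-C\cE(x)$ and $-c\,\cE(x)$.

The smooth function $v\mapsto\Ex(vg^2-\tau^2)_+$ has derivative $\alpha$ at $1$, and $|x_a|^2=1+\Gamma_{aa}$. Moreover, $\beta\sum_a|\Gamma_{aa}|=o(1)$ and $\|X\|_4^4\le\|X\|_F\|X\|_6^3\le C\sqrt n$. Summing over rows shows that $\Ex\sum_a((Xz)_a^2-\tau^2)_+$ satisfies the bounds claimed for $F(X)$. It remains to prove
\begin{equation}\label{eq:gap}
\Ex\,G(Xz)=G_n+O(\gamma^2)+o(1),\qquad\text{with $G_n$ independent of $X$.}
\end{equation}

\emph{Step 3: Moments of the counts.}
Let $y$ be $Xz$ plus independent $N(0,n^{-6}I)$ noise. By the first identity in \eqref{eq:split}, $\Ex\,G(y)=\Ex\,G(Xz)+o(1)$. From now on let $\mu=n^{-1/24}$, and call row $a$ \emph{light} if $\|x_a\|_\infty\le\mu$. Since $\|X\|_6^6\le1$, at most $n^{1/4}$ rows are not light.

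For distinct light rows $a,b$, we compute the densities $p_a$ of $y_a$ and $p_{ab}$ of $(y_a,y_b)$ by Fourier inversion. By \eqref{eq:tail} and the added noise, frequencies $|\xi|>\mu^{-1/4}$ contribute $O(n^6e^{-cn^{1/48}})$. At the other frequencies \eqref{eq:cf} applies, and the noise contributes $O(n^{-6})$. In particular,
\begin{equation}\label{eq:marg}
\sup|p_a-\varphi|\le C\bigl(|\Gamma_{aa}|+\cE(x_a)+n^{-1}\bigr).
\end{equation}
For $w=\xi_1x_a+\xi_2x_b$, the exponent in \eqref{eq:cf} is the sum of the exponents for $\xi_1x_a$ and $\xi_2x_b$, plus $-\Gamma_{ab}\xi_1\xi_2+R_{ab}$. The bound on $h''$ in \eqref{eq:h} gives $|R_{ab}|\le C\min(\mu,(1+|\xi|)^6e_{ab})$, where
\[
e_{ab}=\sum_j|X_{aj}X_{bj}|\bigl(\kappa X_{aj}^2+\kappa X_{bj}^2+X_{aj}^4+X_{bj}^4\bigr).
\]
Averaging over the sign of $\xi_2$ removes the term linear in $\Gamma_{ab}$, and leaves
\begin{equation}\label{eq:2d}
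\tfrac12\sum_\pm\phi(\xi_1x_a\pm\xi_2x_b)-\phi(\xi_1x_a)\phi(\xi_2x_b)
=-2\beta\xi_1^2\xi_2^2e^{-|\xi|^2/2}+O\bigl(e'_{ab}\,e^{-|\xi|^2/8}\bigr),
\end{equation}
where $e'_{ab}=e_{ab}+\Gamma_{ab}^2+(\mu+|\Gamma_{aa}|+|\Gamma_{bb}|+|\Gamma_{ab}|)/n$. Each column of $X$ has $\ell_1$ norm at most $C\sqrt n$, so H\"older's inequality and $\cE(X)\le1$ give
\[
\sum_{a,b}e_{ab}\le C\sqrt n\bigl(\kappa\|X\|_3^3+\|X\|_5^5\bigr)\le C\sqrt n\bigl(\sqrt{\kappa n}+n^{1/4}\bigr)=o(n).
\]
Hence $\sum_{a\ne b}e'_{ab}=o(n)$.

Let $J\subset[-2,2]$ be a symmetric set of measure $|J|$, and let $L'(J)$ count the light rows with $y_a\in J$. By symmetry of $J$, the sign average in \eqref{eq:2d} does not change the covariances of these events. Equations \eqref{eq:marg} and \eqref{eq:2d} give
\begin{align*}
\Ex L'(J)&=n\int_J\varphi+O\bigl((\gamma\sqrt n+n^{1/4})|J|\bigr),\\
\Var L'(J)&=n\Bigl(\int_J\varphi\Bigr)\Bigl(1-\int_J\varphi\Bigr)-2\beta n^2\Bigl(\int_J\varphi''\Bigr)^2+o(n)|J| .
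\end{align*}
Put $\bar L(r)=n\Pb(|g|\le r)$, so that $\bar L(\tau)=n-s$. Write
\[
D(r)=D_0-\ell(r)-R(r),\qquad D_0=D(\tau),\qquad \ell(r)=\bar L(r)-\bar L(\tau).
\]
Restoring the rows that are not light, we obtain for $0\le r\le2$
\begin{equation}\label{eq:mom}
\frac{\Ex D_0^2}{n}=V_n+O(\gamma^2)+o(1),\qquad \bigl(\Ex R(r)^2\bigr)^{1/2}\le C\bigl(\sqrt{n|r-\tau|}+n^{1/4}\bigr),
\end{equation}
and $\Ex L(r)=\bar L(r)+O(\sqrt n)$. Here $V_n$ is bounded and independent of $X$.

\emph{Step 4: The term $G$.}
We linearize the counts near $\tau$, as in Bahadur's treatment of sample quantiles \cite{bahadur}. To exclude large deviations we use Talagrand's inequality \cite{talagrand}: a convex $1$-Lipschitz function of independent variables in $[-K,K]$ differs from its median by at least $u$ with probability at most $4e^{-u^2/(16K^2)}$.

Apply this in the Bernoulli model to $f_r=\sum_a(|(Xz)_a|-r)_+$, which is convex and $C\sqrt n$-Lipschitz in $z$, and then condition on $|S|=s$. It follows that $f_r/n$ is within any fixed distance of its mean, except with exponentially small probability. The same is true with $y$ in place of $Xz$. For $u>0$, the quotient $(f_r-f_{r+u})/u$ then lies between $n-L(r+u)$ and $n-L(r)$. Taking $u$ small shows that $L(r)/n$ is within any fixed distance of $\bar L(r)/n$, except with exponentially small probability, for each $r\in[\tau/2,3/2]$.

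Fix a small $\eta>0$. Outside an event of exponentially small probability, we thus have $D(\tau+\eta)\le0\le D(\tau-\eta)$ and $\ell(\tau-\eta)\le D_0\le\ell(\tau+\eta)$. The exceptional event contributes $o(1)$ to the expectations below, by Cauchy--Schwarz. On its complement, the integrals defining $G$ can be restricted to $|r-\tau|\le\eta$.

Replacing $D(r)$ by $D_0-\ell(r)$ changes the integrand by at most $C|R(r)|\,\one(|D_0|+|R(r)|\ge|\ell(r)|)$. Since $|\ell(r)|\ge cn|r-\tau|$, the Cauchy--Schwarz and Chebyshev inequalities and \eqref{eq:mom} bound the expected total change by
\[
C\int_0^\eta\bigl(\sqrt{nu}+n^{1/4}\bigr)\min\Bigl(1,\frac1{u\sqrt n}\Bigr)du\le C\sqrt\eta+o(1).
\]
After the replacement, the substitution $d\ell=2n\varphi(r)\,dr$ shows that the two integrals sum to $(1+O(\eta))\,\tau D_0^2/(2n\varphi(\tau))$. Letting $n\to\infty$ and then $\eta\to0$ proves \eqref{eq:gap} with $G_n=\tau V_n/(2\varphi(\tau))$.
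\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By Lemma~\ref{lem:unif}, Lemma~\ref{lem:main} also holds with $\hF$ in place of $F$. Assumption $(A_4)$ gives $\cE(Q^0)\le4\kappa+4\delta^2\to0$. Let $e_n\to0$ be a positive upper bound for $\cE(Q^0)$ and for the $o(1)$ terms in Lemma~\ref{lem:main}. Monotonicity gives
\begin{equation}\label{eq:mono}
\hF(Q^t)\ge\hF(Q^0)\ge F_n-Ce_n\qquad\text{for all }t .
\end{equation}
We show by induction that $\cE(Q^t)\le\epsilon_0$. Suppose this holds at time $t$. Then \eqref{eq:mono} and the upper bound of Lemma~\ref{lem:main} improve it to
\begin{equation}\label{eq:small}
\cE(Q^t)\le Ce_n .
\end{equation}
For any $E$ with $\|E\|_F=\sqrt{e_n}$, the matrix $X=Q^t+E$ meets the conditions of Lemma~\ref{lem:main}, with $\tr\Gamma=2\langle Q^t,E\rangle+e_n$ and $\gamma\le3\sqrt{e_n}$. By \eqref{eq:subgrad} and \eqref{eq:mono},
\[
2\langle M(Q^t),E\rangle\le\hF(Q^t+E)-\hF(Q^t)\le2\alpha\langle Q^t,E\rangle+Ce_n .
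\]
Hence $\|M(Q^t)-\alpha Q^t\|_F\le C\sqrt{e_n}$, and Lemma~\ref{lem:polar} gives $\|Q^{t+1}-Q^t\|_F\le C\sqrt{e_n}$. Together with \eqref{eq:small}, this yields $\cE(Q^{t+1})\le\epsilon_0$ for large $n$.

No constant depends on $t$, so \eqref{eq:small} holds for all $t$. Therefore $\sup_t\|Q^t\|_\infty\le(Ce_n)^{1/6}\to0$.
\end{proof}

The obstruction belongs to Problem~\eqref{eq:prob} itself. The deduction of \eqref{eq:small} from \eqref{eq:mono} applies along every continuous path of orthogonal matrices from $W^0$ on which the objective never exceeds its initial value. No such path comes near a true atom.

We now turn to Gaussian coefficients. Let $B_7$ be the circulant matrix with first row
\[
\tfrac12(-1,\,1,\,1,\,0,\,1,\,0,\,0).
\]
It is orthogonal, being a rescaling of the classical weighing matrix of order $7$ and weight $4$ \cite{geramita}. Let $\mathcal{B}_m$ consist of the matrices obtained by permuting the columns of $B_7\oplus\dots\oplus B_7\oplus I_{n-7m}$, with $m$ copies of $B_7$. We call
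\[
\mathcal{N}(B,\rho)=\{W:\ W^TW=I,\ \|W-BW^*\|_F\le\rho\}
\]
a \emph{trap} if one iteration of Algorithm~\ref{alg} maps each of its points to a point at distance less than $\rho$ from $BW^*$.

\begin{theorem}\label{thm:traps}
Assume $(A_1)$ and $(A_3)$. In each of the following cases, with probability at least $1-e^{-n}$, the set $\mathcal{N}(B,\rho)$ is a trap for every $B\in\mathcal{B}_m$.
\begin{enumerate}[label=(\alph*)]
\item $s=\lfloor\theta_0n\rfloor$, $m=\lfloor\epsilon n\rfloor$, $\rho=\epsilon^2$, and $N\ge n^5$. Here $\theta_0\in(0,1)$ is arbitrary, $\epsilon>0$ is a small constant depending only on $\theta_0$, and $n\ge n_0(\theta_0)$.
\item $s_0\le s\le n/2$, $m=1$, $\rho=s^{-9/8}$, and $N\ge n^9$. Here $s_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Inside a trap, $7m$ true atoms have correlation at most $\frac12+\rho$ in magnitude with every learned atom. Each trap contains a local minimizer of \eqref{eq:prob}, because one iteration maps a minimizer over the ball to an interior minimizer. Different choices of the $m$ groups of seven atoms give disjoint traps, even after reordering rows and changing their signs. In case (a) there are $e^{\Omega(n\log n)}$ such choices. For given $n$ and $s$, a Haar-distributed $W^0$ lands in a trap with a positive probability that does not depend on $N$.

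The reason for the theorem is that thresholding restores the zeros of $B$, while orthogonality leaves no other direction in which to move.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $c_0>0$ with the following property. Let $B\in\mathcal{B}_m$, let $B+E$ be orthogonal with $\|E\|_F\le c_0$, and let $E_{\rm off}$ be the part of $E$ outside the support of $B$. Then $\|E_{\rm off}\|_F\ge c_0\|E\|_F$.
\end{lemma}
\begin{proof}
First let $B=B_7$, and suppose that $Y_{ij}=B_{ij}x_{ij}$ satisfies $YB^T+BY^T=0$. Then also $B^TY+Y^TB=0$. Two distinct rows $i,k$ of $B$ share exactly two support columns $j,l$, and these columns share only the rows $i,k$. Since $B_{ij}B_{kj}=-B_{il}B_{kl}$, the two matrix equations give
\[
x_{ij}+x_{kj}=x_{il}+x_{kl},\qquad x_{ij}+x_{il}=x_{kj}+x_{kl}.
\]
Thus $x_{ij}=x_{kl}$ and $x_{il}=x_{kj}$.

Take indices modulo $7$. For $a\in\{1,2,4\}$, rows $i$ and $i-a$ share columns $i$ and $i+a$. Hence $x_{i,i+a}=x_{i-a,i}$ and $x_{ii}=x_{i-a,i+a}$. The first relation makes $x$ constant on each of the three off-diagonals in the support. The second shows that all three constants equal every $x_{ii}$. So $Y$ is a multiple of $B$, which forces $Y=0$.

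Applying this block by block, we find an absolute constant $C_0$ with $\|Y\|_F\le C_0\|YB^T+BY^T\|_F$ whenever $B\in\mathcal{B}_m$ and $Y$ vanishes outside the support of $B$. Take $Y=E-E_{\rm off}$ and use $EB^T+BE^T=-EE^T$. This gives $\|E\|_F\le C_0\|E\|_F^2+(2C_0+1)\|E_{\rm off}\|_F$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traps}]
We work on the event of Lemma~\ref{lem:unif}, which does not depend on $B$. By permutation symmetry we may take $B$ block diagonal. In case (a), constants may depend on $\theta_0$ but not on $\epsilon$.

\emph{Step 1: Reduction to an estimate of the objective.}
Let $\omega_{ij}=\Pb((Bz)_i\ne0\mid j\in S)$. The event $(Bz)_i\neq0$ is almost surely determined by $S$, so
\[
\Ex\sum_{i:(Bz)_i\ne0}(Ez)_i^2=\sum_{i,j}\omega_{ij}E_{ij}^2 .
\]
Each row of $B$ has at most four nonzeros. Hence $\omega_{ij}\le1-c$ whenever $B_{ij}=0$. Write $\circ$ for the entrywise product. By Lemma~\ref{lem:rigid}, there is a constant $q<1$ such that $\|\omega\circ E\|_F\le q\|E\|_F$ whenever $B+E$ is orthogonal and $\|E\|_F\le c_0$.

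Fix $0<\eta<\min(c_0,(1-q)/4)$. We may assume $\rho\le\eta$. We will find a diagonal $\Lambda\succeq(1-\eta)I$ such that
\begin{equation}\label{eq:quad}
\Bigl|F(B+E)-F(B)-2\langle\Lambda B,E\rangle-\sum_{i,j}\omega_{ij}E_{ij}^2\Bigr|\le\tfrac12\eta^2\rho^2\qquad\text{for all }\|E\|_F\le2\rho .
\end{equation}
To see that this suffices, note that the error in Lemma~\ref{lem:unif} is at most $\frac12\eta^2\rho^2$ in both cases, once $n$ is large. Let $Q^t=B+E$ with $\|E\|_F\le\rho$. For every $E'$ with $\|E'\|_F=\eta\rho$, \eqref{eq:subgrad} and \eqref{eq:quad} give
\[
2\langle M(Q^t),E'\rangle\le2\langle\Lambda B+\omega\circ E,E'\rangle+3\eta^2\rho^2 .
\]
Therefore $\|M(Q^t)-\Lambda B\|_F\le(q+2\eta)\rho$. Lemma~\ref{lem:polar} now gives $\|Q^{t+1}-B\|_F\le(q+2\eta)\rho/(1-2\eta)<\rho$, as required.

We prove \eqref{eq:quad} using a pointwise bound. Let $y,v\in\mathbb{R}^n$, let $T$ index $s$ largest magnitudes of $y$, and let $u$ be the smallest of those magnitudes. Since $\Phi(y+v)\le su^2+\sum_i((y_i+v_i)^2-u^2)_+$,
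\begin{equation}\label{eq:point}
0\le\Phi(y+v)-\Phi(y)-\sum_{i\in T}(2y_iv_i+v_i^2)\le\sum_i(2u|v_i|+v_i^2)\,\one\bigl(\bigl||y_i|-u\bigr|\le|v_i|\bigr).
\end{equation}
Below, $e_i$ denotes the norm of row $i$ of $E$.

\emph{Step 2: Case (a).}
Take $y=Bz$, $v=Ez$, and $\Delta=n^{-3/4}$. Given $S$, each nonzero $y_i$ is centered Gaussian with variance between $1/(4\theta)$ and $1/\theta$. In the Bernoulli model, the expected number of nonzero $y_i$ is
\[
s+7m\bigl(1-(1-\theta)^4-\theta\bigr)=s+\Theta(\epsilon n),
\]
and the expected number with $0<|y_i|\le r$ is $\Theta(rn)$ for $r\le1$. The blocks are independent in that model, and for small $\epsilon$ there are at least $n/2$ singleton blocks. Hoeffding's inequality and a union bound show that the following two properties hold, also after conditioning on $|S|=s$, except with probability smaller than every power of $1/n$:
\begin{itemize}
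\item $c_1\epsilon\le u\le C_1\epsilon\le1/2$, for suitable constants $c_1,C_1$;
\item every subinterval of $[0,1]$ of length $\Delta/7$ contains some $|y_i|$.
\end{itemize}
The exceptional event contributes $o(1)$ to the expectations below.

Let $u_i$ be the $s$th largest magnitude among the coordinates of $y$ outside the block containing $i$. Blocks have at most seven coordinates, so the two properties imply $0<u-\Delta\le u_i\le u$. Define
\[
J_i=\one\bigl(0<|y_i|\le1,\ \bigl||y_i|-u_i\bigr|\le|v_i|+\Delta\bigr).
\]
The events $i\in T$ and $|y_i|>u_i$ can differ only if $u_i\le|y_i|\le u$. The events $i\in T$ and $y_i\ne0$ can differ only if $0<|y_i|\le u$. Splitting the right side of \eqref{eq:point} according to whether $|v_i|<u$, we obtain
\begin{multline}\label{eq:rem}
\Bigl|\Phi(y+v)-\Phi(y)-2\sum_{i:|y_i|>u_i}y_iv_i-\sum_{i:y_i\ne0}v_i^2\Bigr|\\
\le\sum_i\Bigl[5C_1\epsilon|v_i|J_i+v_i^2\,\one(0<|y_i|\le C_1\epsilon)+3v_i^2\,\one(|v_i|\ge c_1\epsilon)\Bigr].
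\end{multline}
Since $\Ex v_i^4\le Ce_i^4$, the last two terms in the bracket have expectation at most $Ce_i^2(\sqrt\epsilon+e_i/\epsilon)$.

For the first term, condition on a support for which $y_i\ne0$. Gaussian regression gives $v_i=v_i'+by_i$ with $|b|\le2e_i$, where $y_i$ is independent of $(v_i',u_i)$. If $J_i=1$, then $|v_i|\le|v_i'|+2e_i$. Integrating first over $y_i$, which has a bounded density, gives $\Ex|v_i|J_i\le Ce_i(e_i+\Delta)$. As $\rho=\epsilon^2$ and $\Delta\sum_ie_i=o(1)$, the right side of \eqref{eq:rem} has expectation at most $C\sqrt\epsilon\,\rho^2+o(1)$.

It remains to identify the linear term. The law of $z$ is invariant under signed permutations, and those acting within the block of $i$ leave $u_i$ unchanged. Consider $\Ex[\one(|y_i|>u_i)\,y_iz_j]$. It vanishes for $j$ outside the block, as we see by negating the whole block. It vanishes for $j$ inside the block with $B_{ij}=0$, as we see by negating $z_j$. The remaining variables $B_{ij}z_j$ are exchangeable given $u_i$ and sum to $y_i$. Hence
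\[
\Ex[\one(|y_i|>u_i)\,y_iz_j]=\Lambda_{ii}B_{ij},\qquad \Lambda_{ii}:=\Ex[y_i^2\one(|y_i|>u_i)]\ge1-C_1^2\epsilon^2-o(1).
\]
Taking $\epsilon$ small and then $n$ large proves \eqref{eq:quad}.

\emph{Step 3: Case (b).}
Take $\Lambda=I$, $y=\sqrt\theta Bz$, and $v=\sqrt\theta Ez$. The left side of \eqref{eq:quad} equals $|\Ex R|/\theta$, where
\[
R=\Phi(y+v)-\Phi(y)-2\langle y,v\rangle-\sum_{i:y_i\ne0}v_i^2 .
\]
Almost surely, $y$ has between $s$ and $s+6$ nonzeros. The lower bound holds because the columns of $B$ indexed by $S$ have rank $s$. Let $u_-$ be the smallest nonzero magnitude in $y$, and let $u_+$ be the seventh smallest nonzero magnitude outside the block $B_7$. Then $u_-\le u\le u_+$. Let $\mathcal{A}$ be the event that $S$ meets that block, so that $\Pb(\mathcal{A})\le7\theta$. We claim that
\begin{equation}\label{eq:remb}
|R|\le6|v|^2\,\one(2|v|\ge u_-)+6\,\one_{\mathcal{A}}\,u_+\sum_{i:0<|y_i|\le2u_+}|v_i| .
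\end{equation}
Outside $\mathcal{A}$, the vector $y$ is $s$-sparse. Then $0\le R\le|v|^2$, and $R=0$ if $2|v|<u_-$. On $\mathcal{A}$, we use \eqref{eq:point} and add the terms $2y_iv_i+v_i^2$ with $i\notin T$ and $y_i\ne0$. Coordinate $i$ then contributes at most $4u|v_i|+2v_i^2$ to $|R|$. If $|v_i|\ge u$, this is covered by the first term of \eqref{eq:remb}. If $|v_i|<u$, the coordinate contributes only when $0<|y_i|\le2u$, and it is covered by the second term.

Condition on $S$, and let $\sigma_S^2=\sum_{j\in S}|E_{(\cdot,j)}|^2\le4\rho^2$. Then $\Ex|v|^2=\sigma_S^2$, $\Ex|v|^4\le3\sigma_S^4$, and $\Pb(u_-\le r)\le Csr$. Comparing both $2|v|$ and $u_-$ with $s^{-17/16}$ gives $\Pb(2|v|\ge u_-)\le Cs^{-1/16}$. So the first term of \eqref{eq:remb} has conditional expectation at most $Cs^{-1/32}\sigma_S^2$. The average of $\sigma_S^2$ over $S$ is at most $4\theta\rho^2$.

Next, $u_+$ is the seventh smallest of at least $s-7$ independent copies of $|g|$, so $\Ex u_+^8\le Cs^{-8}$. Computing $u_+$ without coordinate $i$ can only increase it and makes it independent of $y_i$. This shows that $\Pb(0<|y_i|\le2u_+)\le C/s$. H\"older's inequality with exponents $8,8,4/3$ now gives
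\[
\Ex\bigl[u_+|v_i|\,\one(0<|y_i|\le2u_+)\bigm|S\bigr]\le Cs^{-7/4}e_i .
\]
Given $S$, at most $s+6$ rows contribute, so the sum is at most $Cs^{-5/4}\rho=Cs^{-1/8}\rho^2$. Averaging over $S$ and using $\Pb(\mathcal{A})\le7\theta$, we get $\Ex|R|\le C\theta s^{-1/32}\rho^2$. This proves \eqref{eq:quad} for $s\ge s_0$.
\end{proof}

\section{Relation to Experiments}\label{sec3}

We report no new simulations. The experiments in \cite{rmn} use a random $W^*$, Gaussian coefficients, $n=50$, and $s\in\{5,10\}$, and they succeed from the identity and DCT initializations, among others. Our results are asymptotic and do not contradict those runs, but they limit what can be inferred from them.

For a Haar-distributed $W^*$, both the identity and the DCT satisfy $(A_4)$ with high probability. By Theorem~\ref{thm:random}, the same experiment in high dimension, with a different coefficient distribution and sparsity ratio, recovers no atom. The local theory of \cite{rmn2} still applies to that model for large $N$. With Gaussian coefficients, Theorem~\ref{thm:traps}(a) covers the experimental ratios $0.1$ and $0.2$. At those ratios and in high dimension, recovery from almost every initialization is false.

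\section{Conclusion}\label{sec4}

The local recovery guarantee for alternating minimization with a unitary transform does not extend to a global one. For some fixed coefficient distributions, a random start stays nearly orthogonal to all true atoms forever. For Gaussian coefficients, rigid zero patterns create traps that lose a constant fraction of the atoms. More training data removes neither failure.

Our random-start result needs $s/n>1/3$. Below that ratio the fourth cumulant $m_4/\theta-3$ is positive for every coefficient distribution, and the argument gives no barrier. It remains open how many atoms a typical random start recovers in that range, and how often it enters a trap in the Gaussian model.

\end{document}
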